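# On False Equilibria and Remote Non-Falling Motions in the Problem of Pendulum Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an inverted pendulum is stabilized by continuous feedback, some solutions neither fall nor tend to the equilibrium. We ask whether these solutions can be kept near the target. We consider the pendulum on a cart, the Furuta pendulum and the wheeled pendulum under smooth autonomous feedback of at most linear growth. The internal state of the controller, if any, is confined to a ball, and the torque of the wheel is too weak to hold the rod horizontal. We prove that if the only equilibrium above the horizontal is asymptotically stable, then for every $R$ there is a motion along which the pendulum never falls and the base always stays at distance at least $R$ from the target. For linear stabilizers, with or without saturation, and for speed regulators with no other steady motion, the base runs to infinity when the pendulum is released from rest at a suitable angle. Examples show that for general feedback all non-falling motions may be bounded, and that the obstruction disappears for time-periodic feedback and for the spherical pendulum.

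## 1. Introduction

A feedback that balances a pendulum is usually designed near the upright position, and topology restricts what it can do elsewhere. By a theorem of Bhat and Bernstein [1], a system with a closed configuration manifold has no globally asymptotically stable equilibrium. Polekhin [2, 3] used the Ważewski method [4] to find an obstruction that persists when a floor is placed under the pendulum. If the upright position is uniformly stable, then some solution neither falls nor tends to it.

These theorems separate the exceptional solution only from a small neighborhood of the equilibrium. It could be a harmless oscillation. For a pendulum on a moving base it is therefore natural to ask for less than stabilization: *can every motion without falling at least bring the base back to a fixed bounded part of the track?*

This is easy to arrange if we accept false equilibria, at which the pendulum stands upright in a wrong place. We show that it is otherwise impossible for the three planar systems discussed in [3]. The feedback is assumed to be smooth and autonomous, to grow at most linearly, to have bounded internal state, and to satisfy the torque restriction of [3].

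For static feedback the reason is a conflict of signs. A stabilizing feedback has to push a resting base *away* from a nearby target, which is a nonlinear form of the initial undershoot of linear systems [5]. Our main observation is that the direction of this push has a global consequence. If the feedback pushes to the right at the single upright rest state with $x=R$, then some non-falling solution stays in the region $x\geqslant R$ forever. Trajectories can be internally tangent to the boundary of this region, so the Ważewski theorem does not apply to it.

Our tool is a degree formula for unbounded Ważewski sets. It joins two classical cases: flows on $\mathbb R^n$ with a compact global weak attractor [6], and compact isolating blocks [7, 8]. Related results give compact invariant sets in unbounded Ważewski pairs under a stability condition at infinity [9], and obstructions to making a precompact set invariant by feedback [10]. Additional equilibria are also familiar in linear systems with saturated control [11]. As far as we know, remote non-falling motions have not been obtained before. As a by-product, we answer in the negative a question of Auckly and Kapitanski [12] on "topologically best" control of the cart, for smooth static feedback stabilizing the upright position.

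In Section 2 we prove the degree formula, the main theorems, and a result on runaway of the base. In Section 3 we apply them to the three mechanical systems and give the counterexamples.

## 2. Results

### 2.1. The Ważewski method and the degree

Let $F$ be a smooth ($C^\infty$) vector field on $\mathbb R^n$ and let $W\subset\mathbb R^n$ be open.

**Definition 2.1.** A point of $\partial W$ is an *egress point* if its trajectory lies in $W$ for all small negative times. It is a *strict egress point* if, in addition, the trajectory lies outside $\overline W$ for all small positive times. These sets of points are denoted by $W^-$ and $W^{--}$. We call $W$ *admissible* if $W^-=W^{--}$ and no solution stays in $\partial W$ during an interval of time.

Put $\widehat W=W\cup W^-$, and let $N(W)$ be the set of points whose positive half-trajectory lies in $W$. Multiplying $F$ by a positive function changes neither these sets nor the degree. So in this subsection we assume that $F$ generates a complete flow $\phi_t$.

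For admissible $W$, the exit time $\sigma\colon\widehat W\to[0,\infty]$ is continuous. Hence $N(W)$ is closed in $\widehat W$, and $\widehat W\setminus N(W)$ deformation retracts onto $W^-$. In singular homology with rational coefficients this gives
$$
H_*(\widehat W,W^-)\cong H_*(\widehat W,\widehat W\setminus N(W)).\tag{1}
$$

If the zeros of $F$ in $W$ form a compact set, we write $\deg(-F,W)$ for the Brouwer degree of $-F$ on a bounded neighborhood of this set. The *index* of an isolated equilibrium will mean the local degree of $-F$. We use three known facts.

- An isolated compact invariant set has arbitrarily small neighborhoods $B$, called isolating blocks, of the following kind [13]. The set $B$ is a compact manifold whose boundary is the union of compact submanifolds $E_{\rm in}$ and $E_{\rm out}$ with a common boundary. Trajectories enter $B$ through the interior of $E_{\rm in}$, leave it through the interior of $E_{\rm out}$, and touch it from outside along $E_{\rm in}\cap E_{\rm out}$.
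- For such a block, $\deg(-F,\operatorname{int}B)=\chi(B,E_{\rm out})$, where $\chi$ is the Euler characteristic [7, 8] (see also [14, Theorem 0.1]).
- An asymptotically stable equilibrium has index $1$ [15, §52].

**Theorem 2.2.** *Let $W$ be admissible. Suppose that some compact set $K\subset\mathbb R^n$ meets every positive half-trajectory contained in $W$. Then the zeros of $F$ in $W$ form a compact set, and*
$$
\deg(-F,W)=\chi(\widehat W,W^-).
$$

*Proof.* Write $N=N(W)$. If $N$ is empty, both sides vanish by (1). Assume that it is not.

A solution starting in $\overline N$ stays in $\overline W$. By admissibility it lies in $W$ for all $t>0$. Therefore $\phi_1(K\cap\overline N)$ is a compact subset of $N$ that meets every half-trajectory in $N$. Let $D$ be a compact neighborhood of it in the locally compact space $N$.

By continuity, for each compact $C\subset N$ there is $T_C$ such that every solution starting in $C$ visits $D$ at some time in $[1,T_C]$. Hence $P=\phi_{[0,T_D]}(D)$ is compact and positively invariant, and $\phi_t(C)\subset P$ for $t\geqslant T_C$. The compact invariant set $S=\bigcap_{t\geqslant0}\phi_t(P)$ thus attracts every compact subset of $N$ uniformly. In particular, it contains all compact invariant subsets of $W$. So $S$ is isolated and contains all zeros of $F$ in $W$.

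Take an isolating block $B\subset W$ for $S$ and put $O=\operatorname{int}B$. The set $O$ is admissible, and $O^-$ is the interior of $E_{\rm out}$. The inclusions $\widehat O\subset B$ and $O^-\subset E_{\rm out}$ are homotopy equivalences, so
$$
\deg(-F,W)=\chi(\widehat O,O^-).
$$

It remains to compare the pairs $(\widehat O,O^-)$ and $(\widehat W,W^-)$. The set $G=N(O)$ contains $S$ and is open in $N$. Indeed, a compact neighborhood in $N$ of a point of $G$ stays in $O$ after some time $T$, and a smaller neighborhood also stays in $O$ on $[0,T]$. Consequently,
$$
Z=G\cup(\widehat W\setminus N)
$$
is open in $\widehat W$. The stopped flow $\phi_{\min(t,\sigma(z))}(z)$ maps $Z$ into itself and carries every compact subset of $\widehat W$ into $Z$. Hence $H_*(\widehat W,Z)=0$.

The set $G$ is closed both in $Z$ and in $\widehat O$, and $Z\cap O$ is an open neighborhood of $G$ in both spaces. Since $Z\setminus G=\widehat W\setminus N$, excision gives
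$$
H_*(\widehat W,\widehat W\setminus N)\cong H_*(Z,Z\setminus G)\cong H_*(\widehat O,\widehat O\setminus G).
$$
Applying (1) to $W$ and to $O$ completes the proof. ∎

**Corollary 2.3.** *Let $W$ be admissible and $\chi(\widehat W,W^-)\neq1$. Suppose that $W$ contains exactly one equilibrium and that it is asymptotically stable. Then for every compact $K$ some positive half-trajectory lies in $W\setminus K$.*

### 2.2. Main results

Let $x\in\mathbb R$ be the coordinate of the base and $\varphi$ the angle between the rod and the upward vertical. Put $v=\dot x$, $\omega=\dot\varphi$ and
$$
A=a+b\sin^2\varphi,\qquad J=Av+\omega\cos\varphi,\qquad \rho^2=Av^2+2v\omega\cos\varphi+\omega^2 ,
$$
where $a>1$ and $b\geqslant0$. We consider the system
$$
\dot J=u,\qquad \dot\omega+\dot v\cos\varphi=(1+bv^2\cos\varphi)\sin\varphi-cu,\tag{2}
$$
with $c\geqslant 0$. These are the Lagrange equations with kinetic energy $\rho^2/2$, potential energy $\cos\varphi$ and generalized forces $(u,-cu)$. All three planar systems of Section 3 have this form.

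The feedback is given by smooth functions
$$
u=u(x,v,\varphi,\omega,\zeta),\qquad \dot\zeta=h(x,v,\varphi,\omega,\zeta),
$$
where $\zeta\in\mathbb R^\nu$ is the internal state of the controller. It is called *static* if $\nu=0$. We will use the following assumptions.

- **(A1)** $c|u|<1$ whenever $|\varphi|=\pi/2$ and $\omega=0$.
- **(A2)** $|u|\leqslant C(1+|x|+|v|+|\omega|)$ for $|\varphi|\leqslant\pi/2$, $|\zeta|\leqslant1$.
- **(A3)** $\langle h,\zeta\rangle<0$ for $|\zeta|=1$.

Assumption (A1) is empty if $c=0$, and (A3) is empty for static feedback. Let $F$ be the closed-loop vector field and
$$
W=\{|\varphi|<\pi/2,\ |\zeta|<1\}.
$$
A solution is *non-falling* if it stays in $W$ for $t\geqslant 0$. By (A2), the quantity $x^2+\rho^2$ grows at most exponentially along such a solution, so the solution exists for all $t\geqslant0$.

At a point with $\varphi=\pm\pi/2$ and $\omega=0$, the acceleration $\dot\omega=\pm1-cu$ has the sign of $\varphi$. Together with (A3), this shows that $W$ is admissible and
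$$
W^-=\{|\varphi|=\pi/2,\ \varphi\omega>0,\ |\zeta|<1\}.
$$
The set $\widehat W$ is convex and $W^-$ has two convex components. Thus
$$
\chi(\widehat W,W^-)=-1.\tag{3}
$$

Under (A1) alone, the same computation applies to the set $\{|\varphi|<\pi/2\}$ with unrestricted $\zeta$. If its only equilibrium is asymptotically stable, Corollary 2.3 gives non-falling solutions avoiding any compact set. Such solutions, however, might be remote only because of large velocities or large $\zeta$. The main results concern the position of the base.

**Theorem 2.4.** *Let (A1)–(A3) hold. Suppose that $W$ contains exactly one equilibrium and that it is asymptotically stable. Then for every $R>0$ there is a non-falling solution with $|x(t)|\geqslant R$ for all $t\geqslant0$. If the feedback is static, there is one such solution with $x(t)\geqslant R$ and another with $x(t)\leqslant-R$.*

The static case is derived from a statement in which stability plays no role.

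**Theorem 2.5.** *Let a static feedback satisfy (A1) and (A2), and let $R\in\mathbb R$. If $u(R,0,0,0)\geqslant0$, then there is a non-falling solution with $x(t)\geqslant R$ for all $t\geqslant0$.*

The idea is to replace the system on the left of $x=R$ by one that sends the base back with bounded speed. We therefore allow *auxiliary systems*, in which the first equation of (2) is replaced by $\dot J=Q$. Here $Q$ is a smooth function obeying the bound in (A2). The description of $W^-$, formula (3) and the existence of non-falling solutions for all $t\geqslant 0$ are not affected.

Fix $\varepsilon\in(0,1)$ with $c\varepsilon<1$. An auxiliary system is *standard for $x\leqslant r$* if
$$
u=\varepsilon,\qquad Q=\varepsilon-J
$$
in this region. It is *standard for $x\geqslant r$* if $u=-\varepsilon$ and $Q=-\varepsilon-J$ there. The two notions are exchanged by changing the signs of $x,v,\varphi,\omega,u,Q$, which preserves the form of the equations.

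We will use the identities
$$
\rho^2=\frac{J^2}{A}+\Bigl(1-\frac{\cos^2\varphi}{A}\Bigr)\omega^2,\qquad
\frac{d}{dt}\Bigl(x+\int_0^\varphi\frac{\cos\theta}{A(\theta)}\,d\theta\Bigr)=\frac JA.\tag{4}
$$
By the second one, $x\to\pm\infty$ if $\pm J$ is eventually bounded below by a positive constant. In particular, a non-falling solution cannot stay forever in a half-space where the system is standard, since there $J\to\pm\varepsilon$.

**Lemma 2.6.** *Let an auxiliary system satisfy (A1)–(A3) and be standard for $x\leqslant r$. Suppose that, for some $R>r$, no non-falling solution stays in $\{x\geqslant R\}$ for all $t\geqslant0$. Then its zeros in $W$ form a compact set and $\deg(-F,W)=-1$.*

*Proof.* We first show that there is $\rho_0>1$ such that
$$
|J|>\rho\quad\text{at all points of }N(W)\text{ with }x\leqslant R,\ \rho\geqslant\rho_0.\tag{5}
$$
Otherwise, there are non-falling solutions whose initial data satisfy $x_j\leqslant R$, $|J_j|\leqslant\rho_j$ and $\rho_j\to\infty$. For the $j$-th solution consider the curve
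$$
q_j(\tau)=\bigl(x(\tau/\rho_j)-x_j,\ \varphi(\tau/\rho_j)\bigr).
$$
It starts with unit speed in the kinetic energy metric, which does not depend on $x$.

On any region $x\leqslant R+L$ we have $|u|+|Q|\leqslant C_L(1+\rho)$, because the system is standard for $x\leqslant r$. So $q_j$ satisfies the geodesic equation with an error $O(1/\rho_j)$, as long as $q_j$ and $q_j'$ are bounded. A subsequence therefore converges, uniformly on bounded intervals, to a geodesic of unit speed. This geodesic has constant momentum $|J|\leqslant1$, and $|\varphi|\leqslant\pi/2$ for all $\tau\geqslant0$. But (4) gives $(\varphi')^2\geqslant1-1/a>0$ along it. This contradiction proves (5).

We claim that the compact set
$$
K=\overline W\cap\{r\leqslant x\leqslant R,\ \rho\leqslant\rho_0\}
$$
meets every non-falling half-trajectory. Suppose that one of them avoids $K$. Whenever it is in the strip $r\leqslant x\leqslant R$, we have $|J|>\rho>\rho_0$ by (5). Since $v=0$ implies $|J|\leqslant\rho$, it follows that $v\neq0$ in the strip.

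The solution cannot remain forever in the strip, by (4). Nor can it remain forever in $\{x\leqslant r\}$ or in $\{x\geqslant R\}$. So it crosses the strip infinitely many times, in alternating directions. In particular, there are $t_1<t_2$ such that $x(t_1)=x(t_2)=r$ and $x<r$ on $(t_1,t_2)$.

At some $t_0\in(t_1,t_2)$ we have $v=0$. Then (5) yields $|J(t_0)|\leqslant\rho(t_0)<\rho_0$. On $[t_0,t_2]$ we have $\dot J=\varepsilon-J$, so $|J(t_2)|<\rho_0$. This is impossible in the strip. The lemma now follows from Theorem 2.2 and (3). ∎

For static feedback put $u_0(x)=u(x,0,0,0)$. The equilibria of (2) in $W$ are the points $(x,0,0,0)$ with $u_0(x)=0$.

*Proof of Theorem 2.5.* Suppose that there is no such solution. Then there is no equilibrium with $x\geqslant R$, so $u_0>0$ on $[r,\infty)$ for some $r<R$. Take a smooth function $\mu(x)\in[0,1]$ equal to $0$ for $x\leqslant r$ and to $1$ for $x\geqslant R$. Consider the auxiliary system with
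$$
\tilde u=\mu u+(1-\mu)\varepsilon,\qquad Q=\tilde u-(1-\mu)J.\tag{6}
$$
It satisfies (A1) and (A2), is standard for $x\leqslant r$, and coincides with (2) for $x\geqslant R$. By Lemma 2.6, it has an equilibrium in $W$. At this equilibrium $J=0$, hence $\tilde u=0$ and $\varphi=0$. But $\tilde u(x,0,0,0)>0$ for every $x$, a contradiction. ∎

**Lemma 2.7.** *For static feedback, the index of an isolated equilibrium $(x_0,0,0,0)$ equals the local degree of $u_0$ at $x_0$. In particular, it is $-1$, $0$ or $1$, and it is $1$ exactly when $u_0$ passes from negative to positive values.*

*Proof.* With $q=(x,\varphi)$, the field has the form $(\dot q,g(q,\dot q))$, which can be deformed to $(\dot q,g(q,0))$ without changing the zeros. Since $q$ has two components, the index equals the local degree of $g(\cdot,0)$. This map is the product of a positive definite matrix and the vector $(u,\sin\varphi-cu)$. Deform the matrix to the identity and $c$ to zero, and then deform $(u(x,0,\varphi,0),\sin\varphi)$ to $(u_0(x),\varphi)$. The zeros do not change during these deformations. ∎

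*Proof of Theorem 2.4.* Let the feedback be static, with equilibrium at $x=x_0$. By Lemma 2.7 and uniqueness, $u_0(x)$ has the sign of $x-x_0$ for all $x$. It remains to apply Theorem 2.5 and its mirror image.

In the general case, suppose that no non-falling solution stays in $\{|x|\geqslant R\}$. Then the equilibrium lies in $\{|x|<R\}$, and the degree of $-F$ on this part of $W$ is $d_0=1$.

Using (6), change the system for $x<-R$ so that it is standard for $x\leqslant-R-1$. Symmetrically, change it for $x>R$ so that it is standard for $x\geqslant R+1$. Let $F_l$, $F_r$ and $F_{lr}$ be the fields obtained by making the first change, the second change, and both.

Lemma 2.6 applies to $F_l$, and its mirror image applies to $F_r$. It also applies to $F_{lr}$, since no non-falling solution of this field stays in $\{x\geqslant R+1\}$. None of the three fields vanishes in $W$ for $|x|=R$. Let $d_l$ and $d_r$ be the degrees of $-F_{lr}$ on the parts of $W$ where $x<-R$ and $x>R$. Additivity gives
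$$
d_l+d_0=-1,\qquad d_0+d_r=-1,\qquad d_l+d_0+d_r=-1.
$$
Hence $d_0=-1$, a contradiction. ∎

### 2.3. Runaway of the base

For the most common controllers, a single solution is eventually remote on every scale, and it starts from rest. By *release at the angle $\varphi_0$* we mean the initial condition $x=v=\omega=0$, $\varphi=\varphi_0$.

**Theorem 2.8.** *Let $bc=0$, and let a static feedback satisfy (A1) and (A2). Suppose that*

1. *$u(x,v,0,0)>0$ for all $x>0$ and $v>0$;*
2. *for some $\varphi_1\in(0,\pi/2)$, the solution released at $\varphi_1$ is non-falling and $(v,\varphi,\omega)\to0$ along it.*

*Then there is $\varphi_*\in(\varphi_1,\pi/2)$ such that the solution released at $\varphi_*$ satisfies*
$$
0<\varphi(t)<\pi/2\ \text{ for all }t\geqslant0,\qquad \liminf_{t\to\infty}x(t)/t>0 .
$$
*If $u$ does not depend on $x$, then $x(t)/t\to+\infty$.*

*Proof.* We use a change of variables familiar from the normal forms of underactuated systems [16, 17]:
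$$
\eta(\varphi)=\frac{1+c\cos\varphi}{ca+\cos\varphi},\qquad s=\int_0^\varphi\eta(\theta)\,d\theta,\qquad y=x+s .
$$
Adding $c$ times the first equation of (2) to the second eliminates $u$ and gives
$$
\ddot y=\frac{\sin\varphi}{ca+\cos\varphi}\bigl(1+bv^2\cos\varphi+\eta\,\omega^2\bigr).\tag{7}
$$
Thus, after release at $\varphi_0\in(0,\pi/2)$, we have $y>0$, $\dot y>0$ and $\ddot y>0$ as long as $0<\varphi<\pi/2$.

Let $I_0$ and $I_1$ be the sets of release angles for which $\varphi$ first leaves $(0,\pi/2)$ through $0$ and through $\pi/2$, respectively. By (A1), the set $I_1$ is open and contains all angles close to $\pi/2$.

The set $I_0$ is also open, because the arrival at $\varphi=0$ is transverse. Indeed, if $\omega=0$ on arrival, then $x=y>0$ and $v=\dot y>0$, so
$$
(a-1)\dot\omega=-(1+ca)u<0 .\tag{8}
$$
This would be a local maximum of $\varphi$, which is impossible. Finally, $\varphi_1\in I_0$, since otherwise $\dot y$ would increase and could not tend to zero. By connectedness, some $\varphi_*\in(\varphi_1,\pi/2)$ lies in neither set.

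Along the corresponding solution, $\dot y$ increases to a limit $p\in(0,\infty]$. If $c>0$, then $s$ is bounded and $x/t\to p$.

Let $c=0$. Then $\omega=\dot s\cos\varphi$ and $\tan\varphi=\sinh s$, so
$$
\ddot y\geqslant\sinh s+\dot s^2\sin\varphi.
$$
Suppose that $s\geqslant x$ and $\dot s\geqslant v$ at some large time. As long as these inequalities hold, we have $|x|\leqslant s$ and $|v|\leqslant\dot s$, and $s\geqslant y/2$ is large. Solving (2) for $\dot v$ and using (A2), we obtain
$$
|\dot v|\leqslant C_1(1+s+\dot s+\dot s^2\cos^2\varphi)\leqslant\ddot y/4 .
$$
Hence $\ddot s-\dot v=\ddot y-2\dot v>0$, and the two inequalities persist. Moreover, $\dot s>0$ and $\ddot s\geqslant\frac12\sinh s$. So $s$ becomes infinite in finite time, that is, the pendulum falls.

This contradiction shows that, for large $t$, the function $s-x$ decreases whenever it is non-negative. It is therefore bounded above. Thus $x\geqslant y/2-\mathrm{const}$ and $\liminf x/t\geqslant p/2$.

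It remains to show that $p=\infty$ when $u$ does not depend on $x$. If $p<\infty$, then (7) gives $\liminf\varphi=0$. There are then times $t_j\to\infty$ at which $\varphi\to0$ and $\omega\to0$. To find them, use the mean value theorem if $\varphi(t)\to0$, and take local minima of $\varphi$ otherwise. At these times $(v,\varphi,\omega)\to(p,0,0)$. By (8), the solution starting at this limit enters the region $\varphi<0$. By continuous dependence, so does our solution, a contradiction. ∎

**Corollary 2.9.** *Let $bc=0$, and let a static feedback satisfy (A1) and (A2). The conclusion of Theorem 2.8 holds in each of the following cases.*

1. *$u=\Theta(k_1x+k_2v+k_3\varphi+k_4\omega)$, where $\Theta$ preserves sign, $\Theta'(0)=1$, and the linearization at the origin is asymptotically stable.*
2. *$u$ does not depend on $x$, and the origin is asymptotically stable for the system in $(v,\varphi,\omega)$ and is its only equilibrium with $|\varphi|<\pi/2$.*

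*Proof.* In both cases the second hypothesis of Theorem 2.8 holds for small $\varphi_1$. We check the first.

In case 1 the characteristic polynomial is proportional to $(a-1)\lambda^4+\dots+k_2\lambda+k_1$. Stability gives $k_1,k_2>0$.

In case 2 we have $u(v,0,0)\ne0$ for $v\neq0$. Use the coordinates $(\dot y,\varphi,\omega)$. By (7) and the equality in (8), the field can be deformed near the origin to $(\varphi,\omega,-u(\dot y,0,0))$ without changing its zeros. So the index of the origin, which is $1$, equals the local degree of $u(\cdot,0,0)$. Hence $u(v,0,0)>0$ for $v>0$. ∎

## 3. Examples

In all examples the bob is a point mass $m$ on a massless rod of length $l$. We choose units in which $m$, $l$ and the acceleration of gravity equal $1$.

### 3.1. The pendulum on a cart

A cart of mass $M$ driven by a horizontal force $u$ is described by (2) with $a=1+M/m$ and $b=c=0$. Theorem 2.4 thus applies to every bounded smooth static feedback whose only upright equilibrium is asymptotically stable. Without the bound we still have the following.

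**Proposition 3.1.** *Let a smooth static feedback make an upright equilibrium asymptotically stable. If some compact set meets every non-falling half-trajectory, then there are at least three upright equilibria.*

*Proof.* We may assume that there are finitely many. By Theorem 2.2 their indices sum to $-1$. One index equals $1$, and by Lemma 2.7 none is less than $-1$. ∎

Auckly and Kapitanski [12] asked whether the cart has a control law whose flow on $\mathbb S^1\times\mathbb R^3$ has a compact global attractor with just two equilibria. By Proposition 3.1, no smooth static feedback stabilizing the upright position has this property.

For the counterexamples it is convenient to prescribe the acceleration of the cart. Given a bounded smooth function $w$, take the bounded force
$$
u=(a-\cos^2\varphi)w+\sin\varphi\cos\varphi-\gamma(\omega)\sin\varphi .
$$
Here $\gamma$ is smooth and bounded, $0\leqslant\gamma\leqslant\omega^2$, and $\gamma=\omega^2$ for $|\omega|\leqslant\Omega$. Then $|\dot\omega|\leqslant C_2(1+\omega^2)$ with $C_2$ independent of $\Omega$. Hence $|d\ln(1+\omega^2)/d\varphi|\leqslant2C_2$ while $\omega\neq0$.

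Choose $\Omega$ with $1+\Omega^2>2e^{2\pi C_2}$. A solution that reaches $|\omega|\geqslant\Omega$ then keeps $|\omega|>1$ until it falls. So every non-falling solution satisfies $|\omega|<\Omega$ and
$$
\ddot x=w,\qquad\ddot\varphi=\sin\varphi-w\cos\varphi .
$$
If $w=x+4v+8\varphi+8\omega$ near the origin, the linearization has characteristic polynomial $(\lambda+1)^4$.

**Proposition 3.2.** *There is a bounded smooth static feedback with exactly three upright equilibria, such that the origin is asymptotically stable and every non-falling solution eventually stays in a fixed compact set. There is also a bounded smooth time-periodic feedback with the last two properties, for which the origin is the only upright equilibrium.*

*Proof.* Let $w_0(x)$ be smooth, equal to $x$ near zero and to $-\tanh x$ for $|x|\geqslant1/2$, with exactly three zeros. Put
$$
w=-\tanh x-\tanh v+\beta_1\,(w_0(x)+\tanh x)+\beta_2\,(\tanh v+4v+8\varphi+8\omega).\tag{9}
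$$
Here $\beta_1$ is a smooth function of $v$ and $\beta_2$ is a smooth function of the whole state. Both equal $1$ near zero and vanish outside the ball of radius $1/2$. Then $w(x,0,0,0)=w_0(x)$, and the origin is asymptotically stable.

Let $V=v^2/2+\ln\cosh x$. Where $V\geqslant1$ we have $\ddot x=-\tanh x-\tanh v$ and $\dot V=-v\tanh v$. By LaSalle's principle, every non-falling solution enters $\{V\leqslant1\}$ and stays there.

For the second assertion, add $\beta_3(x)\sin t$ to $w_0$. Here $\beta_3$ is smooth, is supported in $0<|x|<1/2$, and does not vanish at the two false equilibria. ∎

Thus neither uniqueness of the equilibrium nor autonomy can be dropped from Theorem 2.4. We now show that its solutions need not run away. The phenomenon is similar to the flow of Jones and Yorke [18], which has bounded orbits and no rest points.

**Proposition 3.3.** *There is a bounded smooth static feedback whose only upright equilibrium is asymptotically stable and all of whose non-falling solutions are bounded.*

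*Proof.* Choose a smooth odd function $f(x,v)$ with $|f|\leqslant1$ such that, for every integer $n\geqslant1$:

- $f=1$ for $30n\leqslant x\leqslant30n+8$, $0\leqslant v\leqslant4$;
- $f=-1$ for $30n+9\leqslant x\leqslant30n+22$, $-1\leqslant v\leqslant5$;
- $f=-1$ for $v\geqslant5$, and on the half-line $x\geqslant30$, $v=-1$.

These conditions and their reflections prescribe the values $1$ and $-1$ on disjoint closed sets, so $f$ exists.

Consider the equation $\ddot\varphi=\sin\varphi+\cos\varphi$, which corresponds to $w=-1$. Its right-hand side is at least $1$ on $[0,\pi/2]$. So its solution with zero data at $t=0$ exceeds $\pi/2$ at some time in $(-2,0)$. Fix $\delta\in(0,1)$ such that the same holds for all data of norm at most $\delta$.

Let $\beta(v,\varphi,\omega)\in[0,1]$ be smooth and even, equal to $1$ near zero and to $0$ outside the ball of radius $\delta$. Let $\Theta$ be smooth, odd and non-decreasing, equal to the identity near zero and to $1$ on $[2,\infty)$. Put
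$$
w=(1-\beta)f+\beta\,\Theta(x+4v+8\varphi+8\omega).
$$
Then $w(x,0,0,0)=\Theta(x)$, so the origin is the only upright equilibrium, and it is asymptotically stable. Also $|w|\leqslant1$, and $w=1$ over the rectangles on which we prescribed $f=1$ above.

Take a non-falling solution. From some time $t_0$ on, $|v|\leqslant5$. Choose $n$ with $30n>|x(t_0)|$ and put $\xi=x-30n$. Suppose that at a later time the cart reaches $\xi=0$ with $v\geqslant0$. It then reaches $\xi=8$ with $v\geqslant4$, and $\xi=9$ with $3<v\leqslant5$.

After that it brakes with $w=-1$, unless $(v,\varphi,\omega)$ enters the ball of radius $\delta$. Entering this ball requires more than two units of time of such braking. By the choice of $\delta$, the pendulum would then have been below the horizontal during the braking. So the ball is not entered.

The cart therefore turns at $\xi\leqslant21.5$ and attains $v=-1$ while $\xi>9$. Since $w=-1$ on the half-line $x\geqslant30$, $v=-1$, it keeps $v\leqslant-1$ until $\xi<0$. Hence $\xi<22$ for all $t\geqslant t_0$. By symmetry $x$ is also bounded below, and $v$ and $\omega$ are bounded. ∎

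By Theorem 2.4, this feedback has bounded non-falling motions arbitrarily far from the target on both sides.

### 3.2. The Furuta pendulum

Let the pendulum be mounted at distance $L$ from the vertical axis of a base with moment of inertia $I$, and let $\psi\in\mathbb R$ be the angle of the base. The kinetic energy is
$$
\tfrac12(I+mL^2+ml^2\sin^2\varphi)\dot\psi^2+mlL\,\dot\psi\dot\varphi\cos\varphi+\tfrac12ml^2\dot\varphi^2 .
$$
With $x=L\psi/l$ we obtain (2), where $a=1+I/(mL^2)$, $b=l^2/L^2$, $c=0$, and $u$ is proportional to the torque on the base.

A feedback that is periodic in $\psi$ repeats the target at every turn. As in [3], we allow non-periodic feedback, which can remove these copies. Under (A2) and (A3), Theorem 2.4 shows what happens if all false equilibria are removed. For any number of turns, there is a motion in which the rod stays above the horizontal and the base remains wound up by at least that many turns forever.

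### 3.3. The wheeled pendulum

Let the pivot be the center of a wheel of mass $M$, radius $r_0$ and moment of inertia $I$, rolling without slipping. Let $x$ be the displacement of the center. The motor applies a torque $r_0u$ to the wheel and the opposite torque to the rod. We obtain (2) with
$$
a=1+\frac{M+I/r_0^2}{m},\qquad b=0,\qquad c=\frac{r_0}{l}.
$$
Assumption (A1) says that the motor cannot hold the rod horizontal. This is the torque restriction used in [3].

Consider a smooth speed regulator whose torque is always below this threshold and which makes the state of rest asymptotically stable. Corollary 2.9 gives an alternative. Either the vehicle has a steady upright motion with non-zero speed, or it can be released from rest so that it leans forward forever, never falls, and its mean speed tends to infinity.

### 3.4. The spherical pendulum

Now let the base move in a horizontal plane with controlled acceleration $w\in\mathbb R^2$, as in [2]. The egress set of the region above the horizontal has the homotopy type of a circle, so $\chi(\widehat W,W^-)=1$. Corollary 2.3 gives no obstruction, and indeed there is none.

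**Proposition 3.4.** *There is a bounded smooth static feedback for the spherical pendulum whose only equilibrium above the horizontal is asymptotically stable, and for which the base of every non-falling solution eventually stays in a fixed disk.*

*Proof.* Use (9) with $x,v\in\mathbb R^2$, applying $\tanh$ componentwise. Replace $\varphi$ and $\omega$ by the horizontal projection of the rod and its velocity. The linearization splits into two copies of the planar one. The confinement argument is the same, with $V$ summed over the two components.

In the plane, the fields $x$ and $-\tanh x$ both have degree $1$ on circles around the origin. So $w_0$ can be chosen with no zero other than $x=0$. ∎

## 4. Conclusion

Under (A1)–(A3), a smooth autonomous feedback that stabilizes one of the three planar pendulums has either a false equilibrium or non-falling motions arbitrarily far from the target. As in [2, 3], these motions never touch the floor, so the conclusion does not depend on a model of impact. For the linear stabilizers and speed regulators of Corollary 2.9, the base can run away from a state of rest. For general feedback it need not do so.

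The obstruction of [2, 3] rests on connectedness and holds equally for time-dependent feedback and for the spherical pendulum. The one found here rests on the Euler characteristic and holds in neither case. Smoothness up to the horizontal also matters, since the cart can be stabilized on the whole region above the horizontal by a feedback that is singular at its boundary [16]. We do not know whether the growth condition (A2) can be removed from Theorems 2.4 and 2.5.
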